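# Dimension-free bounds on best rank-one approximation ratio in even dimensions and large degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest ratio of the spectral and Frobenius norms of a real partially symmetric tensor. Suppose that all dimensions are even and all degrees exceed a fixed polynomial in the sum of the dimensions. We then determine the ratio within a factor of $\sqrt2$, for any number of factors. This removes the whole probabilistic factor from the upper bound of Kozhasov and Tonelli-Cueto. With one more vector factor of growing even dimension, we obtain exact asymptotics for large degrees. Our examples are harmonic. They show that every sphere of dimension at least three carries, in all degrees beyond a polynomial threshold, spherical harmonics whose uniform norm is at most an absolute constant times their $L^2$-norm.

## 1 Introduction

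Approximation by a rank-one tensor is the basic step of many methods for compressing multi-dimensional data. Its worst-case quality is measured by one number, which depends only on the format of the tensors.

For $\mathbf d=(d_1,\dots,d_m)$ and $\mathbf n=(n_1,\dots,n_m)$ with $d_i\ge1$ and $n_i\ge 2$, put
$$V_{\mathbf d,\mathbf n}:=\bigotimes_{i=1}^m\operatorname{Sym}^{d_i}(\mathbb R^{n_i}),\qquad N:=\sum_{i=1}^m n_i .$$
We view a tensor in $V_{\mathbf d,\mathbf n}$ as a form $F(x^1,\dots,x^m)$ of degree $d_i$ in $x^i\in\mathbb R^{n_i}$. Its Frobenius norm $\|F\|$ is the Bombieri–Weyl norm of the form. By Banach's theorem [3], its spectral norm $\|F\|_\infty$ is the maximum of $|F|$ on $\mathbb S:=\prod_i\mathbb S^{n_i-1}$. The *best rank-one approximation ratio* is
$$\mathcal A(V_{\mathbf d,\mathbf n}):=\min_{F\ne0}\frac{\|F\|_\infty}{\|F\|},$$
and $\sqrt{1-\mathcal A^2}$ is the largest relative error of a best rank-one approximation. Exact values are known in special formats, such as binary forms, ternary cubics [2] and formats that admit orthogonal tensors [10].

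### 1.1 Partially symmetric tensors

Write
$$c_{d,n}:=2^d\binom{d+\frac n2-1}{d},\qquad c_{\mathbf d,\mathbf n}:=\prod_{i=1}^m c_{d_i,n_i}.$$
For degrees $d_i\ge2$, not all equal to $2$, Kozhasov and Tonelli-Cueto [9, Thm. 1.4] proved that
$$\prod_{i=1}^m\left[2^{d_i}\binom{d_i+n_i-1}{d_i}\right]^{-\frac12}\ \le\ \mathcal A(V_{\mathbf d,\mathbf n})\ \le\ \frac{6\sqrt{N\ln(m\max_i d_i)}}{\sqrt{c_{\mathbf d,\mathbf n}}}.\tag{1.1}$$
For fixed dimensions, the two sides differ by more than a constant times $\prod_i d_i^{n_i/4}$. The upper bound comes from a random harmonic form, and its numerator is the price of controlling that form at all points of $\mathbb S$. Our main theorem shows that, in even dimensions and large degrees, this price can be avoided and that nothing more can be gained.

**Theorem 1.1.** *Let $n_1,\dots,n_m$ be even and let $d_i\ge(500N)^{16}$ for all $i$. Then*
$$\frac{\sqrt2}{\sqrt{c_{\mathbf d,\mathbf n}}}\ \le\ \mathcal A(V_{\mathbf d,\mathbf n})\ \le\ \frac{2}{\sqrt{c_{\mathbf d,\mathbf n}}}.$$
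*The upper bound is witnessed by a form that is harmonic in each $x^i$. The lower bound holds for all formats.*

The lower bound is elementary, and it is an equality when all $n_i=2$. The content of the theorem is that the upper constant depends neither on the dimensions nor on the number of factors. Multiplying examples for single factors would give a constant exponential in $m$. The degrees must grow at least linearly with the individual dimensions (Proposition 4.1), but we have not optimized the exponent $16$.

### 1.2 Asymptotically exact values

The remaining gap closes when we add a factor of degree one or two.

**Theorem 1.2.** *Let $n_1,\dots,n_m$ be even, $q\ge1$, $0<\varepsilon\le1$, and $d_i\ge(100N/\varepsilon)^{16}$ for all $i$. Then*
$$1\ \le\ \sqrt{c_{\mathbf d,\mathbf n}}\ \mathcal A\big(V_{\mathbf d,\mathbf n}\otimes\mathbb R^{2q}\big)\ \le\ 1+3e^{-\pi q/2}+\varepsilon .$$
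*The same bounds hold for $\sqrt{n\,c_{\mathbf d,\mathbf n}}\,\mathcal A\big(V_{\mathbf d,\mathbf n}\otimes\operatorname{Sym}^2(\mathbb R^n)\big)$ if $4^q$ divides $n$.*

So, in even dimensions, the first ratio is asymptotic to $c_{\mathbf d,\mathbf n}^{-1/2}$ whenever $q\to\infty$ and $\min_id_i/N^{16}\to\infty$. Here $q$ may grow arbitrarily slowly compared with $N$. The examples are maps $\mathbb S\to\mathbb R^{2q}$ with harmonic components whose norm is almost constant in the mean. Exact constancy is in general impossible: by Wood's theorem [14], every polynomial map $\mathbb S^{n-1}\to\mathbb S^{p-1}$ with $n\ge2p-1$ is constant.

### 1.3 Spherical harmonics and odd dimensions

For harmonic forms, the problem is to make $\|h\|_\infty/\|h\|_{L^2}$ small, where $L^2$ refers to the uniform probability measure. Random harmonics give $O(\sqrt{n\ln d})$ [9, Prop. 3.12]. Ryll and Wojtaszczyk [12] removed the dependence on $d$ for even $n$. Recently He, Wang, Zhang and Zhu [7] did so for all $n\ge4$, and even for whole orthonormal bases; see also Dai and Ran [5]. The constants in these works depend on $n$. To our knowledge, the following is the first bound that does not.

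**Theorem 1.3.** *There is an absolute constant $C$ such that, for all $n\ge4$ and $d\ge(600n)^{16}$, some nonzero real harmonic form $h$ of degree $d$ on $\mathbb R^n$ satisfies*
$$\|h\|_\infty\ \le\ C\,\|h\|_{L^2}.$$
*For even $n$ one can take $C=2$.*

For odd $n$ the proof uses the result of [7] on $\mathbb S^4$. For tensors we get the following.

**Corollary 1.4.** *Let $d_i\ge(600N)^{16}$ for all $i$, and let exactly $r$ of the $n_i$ be odd. Then $\sqrt2\le\sqrt{c_{\mathbf d,\mathbf n}}\,\mathcal A(V_{\mathbf d,\mathbf n})\le2C^r$, where $C$ is an absolute constant.*

We do not know whether the dependence on $r$ is necessary. Proposition 4.2 shows that the almost flat harmonic maps behind Theorem 1.2 have no analogue with exponentially small error on $\mathbb S^2$.

As in [12, 7, 5], we superpose Gaussian beams, that is, powers of isotropic linear forms. A beam has a Gaussian profile in every transversal direction, and adding up separate beams loses a constant factor for each direction. We avoid this by linking the directions in a chain. A beam displaced in one complex direction is made to circle in the next one, with the displacement as its radius. The beams then fill a sheared cube. The shear is unipotent, so these cubes tile space at every moment of the motion, and a loss occurs only in the last direction. The idea of handing bounded information from one variable to the next is modelled on the Rudin–Shapiro construction [11].

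### Organization

Section 2 collects the preliminaries. Section 3 contains the construction and the upper bounds of Theorems 1.1 and 1.2. The lower bounds are in Section 4. Section 5 treats odd dimensions.

## 2 Preliminaries

### 2.1 Harmonic forms

Let $\sigma$ be the uniform probability measure on $\mathbb S$. We call a form *harmonic* if it is harmonic in each $x^i$. For a vector-valued form, $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ refer to the Euclidean norm of its values.

The equality case of the next lemma is [9, Lemma 2.1].

**Lemma 2.1.** *Every $F\in V_{\mathbf d,\mathbf n}$ satisfies $\|F\|^2\le c_{\mathbf d,\mathbf n}\|F\|_{L^2}^2$, with equality if $F$ is harmonic. Degrees $d_i=0$ are allowed.*

*Proof.* Write $F=\sum_\alpha F_\alpha x^\alpha$ and let $\mathfrak g$ be a standard Gaussian vector in $\mathbb R^N$. Polar coordinates give
$$\mathbb E\,F(\mathfrak g)^2=\Big(\prod_i d_i!\Big)\,c_{\mathbf d,\mathbf n}\|F\|_{L^2}^2 .$$
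The top-degree part of the Hermite expansion of $F$ is $\sum_\alpha F_\alpha\mathrm{He}_\alpha=e^{-\Delta/2}F$. Its squared Gaussian norm is $\sum_\alpha\alpha!F_\alpha^2=(\prod_i d_i!)\|F\|^2$. This gives the inequality. If $F$ is harmonic, then $e^{-\Delta/2}F=F$. ∎

### 2.2 Theta functions

The following is a standard computation, which we include in the appendix.

**Lemma 2.2.** *For each $q\ge1$ there is an entire map $\Theta:\mathbb C\to\mathbb C^q$ with the following properties. The function $\varrho(a):=|\Theta(a)|^2e^{-|a|^2}$ has periods $\tau$ and $\mathrm i\tau$, where $\tau=\sqrt{\pi/q}$. Its maximum is $1$ and its mean value is $1/\kappa_q$, where*
$$1\le\kappa_q<1.67,\qquad\sqrt{\kappa_q}\le1+3e^{-\pi q/2}.$$

### 2.3 Products of projective spaces

Suppose that $n_i=2k_i+2$ with $k_i\ge1$, and identify $\mathbb R^{n_i}$ with $\mathbb C^{k_i+1}$. Put
$$K:=\sum_i k_i,\qquad d_*:=\min_i d_i,\qquad\omega:=\prod_i\frac{k_i!}{(\pi d_i)^{k_i}}.$$
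We equip $X:=\prod_i\mathbb{CP}^{k_i}$ with the image of $\sigma$, still denoted by $\sigma$, and with the metric
$$D:=\Big(\sum_iD_i^2\Big)^{1/2},\qquad D_i(x,\tilde x):=\sqrt{d_i}\,\sqrt{1-|\langle x^i,\tilde x^i\rangle|^2},$$
where $x^i,\tilde x^i$ are unit representatives. When we speak of distances or of subsets of $X$, a point of $\mathbb S$ stands for its image in $X$. Balls $B(x,r)$ are closed, and $dA$ is Lebesgue measure.

Given $e\in X$, choose unitary coordinates $x^i=(z_i,v^i)\in\mathbb C\times\mathbb C^{k_i}$ in which $e^i=[1:0]$. The *chart at $e$* is
$$y^i:=\sqrt{d_i}\,v^i/z_i,\qquad\varphi_i:=\arg z_i .$$
Let $\mathsf p(y)\in X$ be the point with coordinates $y=(y^1,\dots,y^m)\in\mathbb C^K$. We use three standard facts.

**(G1)** We have $D(\mathsf p(y),\mathsf p(y'))\le|y-y'|$. If $D(x,e)\le r\le\sqrt{d_*/2}$, then $x=\mathsf p(y)$ with $|y|\le2r$.

**(G2)** On $\mathbb S$ we have $d\sigma=\omega J(y)\,dA(y)\,d\varphi/(2\pi)^m$, where $J(y):=\prod_i(1+|y^i|^2/d_i)^{-k_i-1}$.

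**(G3)** For every $x\in X$ and every $f\ge0$,
$$\int_Xf(D(x,\tilde x))\,d\sigma(\tilde x)\le\omega\int_{\mathbb C^K}f(|u|)\,dA(u),$$
with equality if $f$ is supported in $[0,\sqrt{d_*}]$.

Fact (G1) follows because the sine of the angle between two complex lines is $|p\wedge p'|/(|p||p'|)$ for any spanning vectors $p,p'$. Fact (G2) is the formula for the Fubini–Study volume. Fact (G3) follows from $\sigma\{D_i(x,\cdot)\le r\}=(r^2/d_i)^{k_i}$ for $r\le\sqrt{d_i}$.

We also need the usual random partition by balls, compare [4].

**Lemma 2.3.** *Let $0<s<R$ and $R+s\le\sqrt{d_*}$. There is a finite Borel partition of $X$ into cells $X_\alpha\subseteq B(e_\alpha,R)$ such that the points $x$ for which $B(x,s)$ lies in one cell have measure at least $1-4Ks/R$.*

*Proof.* Take independent uniform points $e_1,e_2,\dots$ and put $X_\alpha:=B(e_\alpha,R)\setminus\bigcup_{\alpha'<\alpha}B(e_{\alpha'},R)$. Almost surely, finitely many of these cells cover $X$. The ball $B(x,s)$ lies in one cell if the first $e_\alpha$ that falls in $B(x,R+s)$ falls in $B(x,R-s)$. By (G3), this has probability $\big(\frac{R-s}{R+s}\big)^{2K}\ge1-4Ks/R$. Now apply Fubini's theorem. ∎

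## 3 Upper bounds

The upper bounds in even dimensions all come from the following theorem.

**Theorem 3.1.** *Let $n_1,\dots,n_m$ be even, $q\ge1$, $0<\varepsilon\le\frac1{100}$, and $d_i\ge(N/\varepsilon)^{16}$ for all $i$. Then there is a nonzero $\mathbb C^q$-valued harmonic form $H$ of multi-degree $\mathbf d$ with*
$$\|H\|_\infty\ \le\ (1+40\varepsilon)\sqrt{\kappa_q}\ \|H\|_{L^2}.$$

A factor with $n_i=2$ is handled by multiplying by $z_i^{d_i}$, which has modulus one on the circle. So we assume that all $k_i\ge1$, and we fix
$$\delta:=\varepsilon/K,\qquad L:=\delta^{-2},\qquad g:=4\sqrt K\,L,\qquad R:=g/\delta .$$
Since $N\ge2K$, the hypothesis on the degrees gives
$$256K^2R^4=\varepsilon^4(2/\delta)^{16}\ \le\ \varepsilon\,d_* .\tag{3.1}$$

### 3.1 Estimates for a flat model

Let $Q:=[-L/2,L/2)^2\subset\mathbb C$ and $\Gamma:=L\mathbb Z+\mathrm iL\mathbb Z$. Every $a\in\mathbb C$ can be written uniquely as
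$$a=\lambda(a)+\beta(a),\qquad\lambda(a)\in\Gamma,\quad\beta(a)\in Q .$$
A *square* is a translate $\lambda+Q$ with $\lambda\in\Gamma$, and a *box* is a product of $K$ squares. Let $r(a)$ be the distance from $a$ to the boundary of its square, and put
$$\chi(a):=\min\{1,\delta\,r(a)\},\qquad\mathsf e(a):=\exp\big(\mathrm i\operatorname{Im}(a\overline{\lambda(a)})\big).$$
The cutoff $\chi$ is $\delta$-Lipschitz on $\mathbb C$. For $a\in\mathbb C^K$ define
$$\psi(a):=\Theta(\beta(a_K))\,e^{-|\beta(a_K)|^2/2}\prod_{j=1}^K\chi(a_j)\,\mathsf e(a_j)\in\mathbb C^q,$$
so that $|\psi|\le1$. The link between consecutive directions is the vector $b=b(a)\in\mathbb C^K$ given by
$$b_1:=0,\qquad b_j:=\beta(a_{j-1})\quad(j\ge2).\tag{3.2}$$

Fix $y\in\mathbb C^K$ with $|y|\le2R$, and fix $w_1,\dots,w_K\in\mathbb C$ of modulus one. For $s,t\in\mathbb C$ put
$$\ell_j(s,t):=\bar s\,y_j+w_jt\,(\bar y_j-\bar s),\qquad E_j(s,t):=\exp\Big(\ell_j(s,t)-\tfrac12\big(|s|^2+|t|^2+|y_j|^2\big)\Big).$$
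Let $\Omega\subseteq\{|a|\le2R\}$ be a union of boxes. For a multi-index $\nu\in\mathbb Z_{\ge0}^K$ define
$$U_\nu:=\pi^{-K}\int_\Omega\psi(a)\prod_{j=1}^K\ell_j(a_j,b_j)^{\nu_j}E_j(a_j,b_j)\,dA(a).$$
Finally, define $a^*=a^*(y,w)\in\mathbb C^K$ recursively by
$$a_1^*:=y_1,\qquad a_j^*:=y_j-w_j\beta(a^*_{j-1}).\tag{3.3}$$
For fixed $w$, the map $y\mapsto a^*$ is triangular and translates each coordinate in turn. Hence it is a measure-preserving bijection of $\mathbb C^K$. It satisfies $|y-a^*|\le g$.

**Proposition 3.2.** *The following hold.*

1. *$|U_\nu|\le e^{5\varepsilon}(16R^2)^{|\nu|}$ for all $\nu$.*
2. *$\big|\,|U_0|-\mathbf 1_\Omega(a^*)|\psi(a^*)|\,\big|\le e^{5\varepsilon}-1$.*
3. *The mean value of $|\psi|^2$ on every box is at least $(1-8\varepsilon)/\kappa_q$.*

Bounding the integrand by its modulus would lose a factor $2^K$ in the first statement. We integrate one variable at a time, using a local version of the reproducing formula of the Fock space. Put
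$$\mathcal K(u,s):=\tfrac1\pi\exp\big(\bar su-\tfrac12|s|^2-\tfrac12|u|^2\big),\qquad\text{so that}\qquad|\mathcal K(u,s)|=\tfrac1\pi e^{-|s-u|^2/2}.$$

**Lemma 3.3.** *Let $\phi:\mathbb C\to\mathbb C^q$ satisfy $|\phi|\le M$. Suppose that $\phi(s)e^{|s|^2/2}$ is holomorphic in the interior of every square. Then, for all $u\in\mathbb C$,*
$$\Big|\int\chi(s)\phi(s)\mathcal K(u,s)\,dA(s)-\chi(u)\phi(u)\Big|\ \le\ 5\delta M .$$

*Proof.* Replacing $\chi(s)$ by $\chi(u)$ changes the integral by at most
$$\delta M\int|s-u|\,|\mathcal K(u,s)|\,dA(s)=\sqrt{2\pi}\,\delta M .$$
Let $r=r(u)$ and $G(s)=\phi(s)e^{|s|^2/2}$. Substituting $s=u+\zeta$ and using the mean value property, we get
$$\int_{|s-u|<r}\phi(s)\mathcal K(u,s)\,dA(s)=\frac{e^{-|u|^2/2}}\pi\int_{|\zeta|<r}G(u+\zeta)e^{-\bar u\zeta}e^{-|\zeta|^2}dA(\zeta)=(1-e^{-r^2})\phi(u).$$
The integral over $|s-u|\ge r$ has norm at most $2Me^{-r^2/2}$. Since $\chi(u)\le\delta r$, the remaining error is at most $3\delta Mre^{-r^2/2}\le2\delta M$. ∎

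*Proof of Proposition 3.2.* We define functions $\phi_j(\lambda_1,\dots,\lambda_j;t)$ of $\lambda_1,\dots,\lambda_j\in\Gamma$ and $t\in Q$ by downward induction on $j$. Start with
$$\phi_K(\lambda_1,\dots,\lambda_K;t):=\mathbf 1_\Omega(\lambda_1,\dots,\lambda_K)\,\Theta(t)e^{-|t|^2/2}.$$
Given $\phi_j$ and $\lambda_1,\dots,\lambda_{j-1}$, put
$$\Phi(s):=\mathsf e(s)\,\phi_j\big(\lambda_1,\dots,\lambda_{j-1},\lambda(s);\beta(s)\big),$$
$$\phi_{j-1}(\lambda_1,\dots,\lambda_{j-1};t):=\frac1\pi\int\chi(s)\Phi(s)\,\ell_j(s,t)^{\nu_j}E_j(s,t)\,dA(s).\tag{3.4}$$
By Fubini's theorem, $U_\nu=\phi_0(0)$. Let $M_j:=\sup|\phi_j|$, so that $M_K\le1$.

Each $\phi_j(\dots;t)\,e^{|t|^2/2}$ is holomorphic in $t$, because $\Theta(t)$, $\ell_j(s,t)$ and $E_j(s,t)e^{|t|^2/2}$ are. On the square $\lambda+Q$ we have
$$\mathsf e(s)\,e^{-|s-\lambda|^2/2}=e^{s\bar\lambda-|\lambda|^2/2}\,e^{-|s|^2/2}.$$
Hence $\Phi$ satisfies the hypothesis of Lemma 3.3 with $M=M_j$. Moreover, $\Phi$ vanishes for $|s|>2R$. Expanding $|y_j-w_jt|^2$ gives
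$$\tfrac1\pi E_j(s,t)=\mathcal K(y_j-w_jt,\,s)\,e^{\mathrm i\operatorname{Im}(w_jt\bar y_j)}.\tag{3.5}$$

If $\nu_j=0$, then (3.5) and Lemma 3.3 show that
$$\Big|\,|\phi_{j-1}(\lambda_1,\dots,\lambda_{j-1};t)|-\chi(u)|\Phi(u)|\,\Big|\le5\delta M_j,\qquad u=y_j-w_jt.\tag{3.6}$$
In particular $M_{j-1}\le(1+5\delta)M_j$. If $\nu_j\ge1$, we use $\int|\mathcal K(u,s)|\,dA(s)=2$ and the bound $|\ell_j(s,t)|\le4R^2+4RL\le8R^2$, valid for $|s|\le2R$ and $t\in Q$. This gives
$$M_{j-1}\le2(8R^2)^{\nu_j}M_j\le(16R^2)^{\nu_j}M_j .$$
Since $(1+5\delta)^K\le e^{5\varepsilon}$, the first statement follows.

For the second statement, apply (3.6) for $j=1,\dots,K$ with $\lambda_l=\lambda(a_l^*)$ and $t=b_j(a^*)$. Then $u=a_j^*$ by (3.3). Since $0\le\chi\le1$, the errors add up to at most
$$\sum_{j=1}^K5\delta(1+5\delta)^{K-j}\le e^{5\varepsilon}-1 .$$

For the third statement, note that $\chi=1$ on a subsquare of $Q$ of side $L-2/\delta$. It contains a subsquare whose side is a multiple of $\tau$ and is at least $L-2/\delta-2\ge(1-4\delta)L$. Thus the mean of $\chi^2$ on $Q$ is at least $1-8\delta$, and that of $\chi^2\varrho$ is at least $(1-8\delta)/\kappa_q$. Multiplying over the $K$ coordinates finishes the proof. ∎

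### 3.2 Estimates for Gaussian beams

In this subsection we consider one factor and drop the index $i$. For $a,b\in\mathbb C^k$ and $x=(z,v)\in\mathbb C\times\mathbb C^k$ define
$$\xi_{a,b}(x):=z+\frac{\bar a\cdot v+b\cdot\bar v}{\sqrt d}-\frac{\bar a\cdot b}{d}\,\bar z,\qquad\mathcal B_{a,b}(x):=e^{-(|a|^2+|b|^2)/2}\,\xi_{a,b}(x)^d,$$
where the dot denotes the bilinear product.

**Lemma 3.4.** *The form $\mathcal B_{a,b}$ is harmonic. On the unit sphere it satisfies*
$$|\mathcal B_{a,b}(x)|\ \le\ \exp\Big(\tfrac12|b|^2-\tfrac14D(x,\mathsf p(a))^2\Big).\tag{3.7}$$
*If $z\ne0$ and all $w_j=e^{-2\mathrm i\varphi}$, then on the unit sphere*
$$\mathcal B_{a,b}(x)=e^{\mathrm id\varphi}\,\gamma_d(y)\,\Psi_d\Big(\sum_j\ell_j(a_j,b_j)\Big)\prod_jE_j(a_j,b_j),\tag{3.8}$$
*where $\Psi_d(s):=(1+s/d)^de^{-s}$ and $1\le\gamma_d(y)\le e^{|y|^4/(4d)}$. The factor $\gamma_d(y)$ does not depend on $a$ or $b$.*

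*Proof.* The Laplacian is $4\partial_z\partial_{\bar z}+4\sum_j\partial_{v_j}\partial_{\bar v_j}$. Applied to $\xi_{a,b}^d$, it produces the factor $-\bar a\cdot b/d+\bar a\cdot b/d=0$.

Let $p=(1,a/\sqrt d)$ and let $\theta$ be the angle between the complex lines through $x$ and $p$. Write $D=D(x,\mathsf p(a))=\sqrt d\sin\theta$. We have
$$\xi_{a,b}(x)=\langle x,p\rangle+d^{-1/2}\,b\cdot\overline{\big(v-za/\sqrt d\big)}.$$
The entries of $v-za/\sqrt d$ are among those of $p\wedge x$, so its norm is at most $|p|\sin\theta$. Hence
$$|\xi_{a,b}(x)|\le|p|\Big(\cos\theta+\frac{|b|\sin\theta}{\sqrt d}\Big)\le|p|\Big(1-\frac{D^2}{2d}+\frac{|b|D}d\Big).$$
Since $|p|^d\le e^{|a|^2/2}$, we get $|\mathcal B_{a,b}(x)|\le e^{-(D-|b|)^2/2}$, which implies (3.7).

Finally, $\xi_{a,b}(x)=z\big(1+\frac1d\sum_j\ell_j(a_j,b_j)\big)$ and $|z|^2=(1+|y|^2/d)^{-1}$. This gives (3.8) with $\gamma_d(y)=e^{|y|^2/2}(1+|y|^2/d)^{-d/2}$. The bounds on $\gamma_d$ follow from $s-s^2/2\le\ln(1+s)\le s$. ∎

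### 3.3 Almost flat harmonic forms

*Proof of Theorem 3.1.* By (3.1) we have $2R\le\sqrt{d_*/2}$. It also gives
$$1-\varepsilon\le J(y)\le1\qquad\text{for }|y|\le2R.\tag{3.9}$$

**The construction.** Apply Lemma 2.3 with $s=2g$. Choose a chart at each centre $e_\alpha$, with associated map $\mathsf p_\alpha$. Let $\Omega_\alpha\subset\mathbb C^K$ be the union of those boxes all of whose points $a$ satisfy
$$B(\mathsf p_\alpha(a),g)\subseteq X_\alpha .$$
By (G1), $\Omega_\alpha\subseteq\{|a|\le2R\}$. A box has diameter at most $g$. So every $x$ with $B(x,2g)\subseteq X_\alpha$ belongs to $\mathsf p_\alpha(\Omega_\alpha)$. By (G2) and Lemma 2.3,
$$\omega\sum_\alpha\operatorname{vol}(\Omega_\alpha)\ \ge\ 1-8Kg/R\ =\ 1-8\varepsilon.\tag{3.10}$$

Split $a$ and $b=b(a)$ into consecutive blocks $a^i,b^i\in\mathbb C^{k_i}$. The chain (3.2) runs through all the factors. Using the coordinates of the chart at $e_\alpha$, put
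$$H_\alpha(x):=\pi^{-K}\int_{\Omega_\alpha}\psi(a)\prod_{i=1}^m\mathcal B_{a^i,b^i}(x^i)\,dA(a),\qquad H:=\sum_\alpha H_\alpha .$$
By Lemma 3.4, $H$ is a harmonic form of multi-degree $\mathbf d$.

Fix $x\in\mathbb S$ and let $X_\alpha$ be its cell. In the chart at $e_\alpha$ it has coordinates $(y,\varphi)$ with $|y|\le2R$. Put $w_j:=e^{-2\mathrm i\varphi_i}$ for $j$ in the $i$-th block, and define
$$u^*(x):=\mathbf 1_{\Omega_\alpha}(a^*)\,|\psi(a^*)|\in[0,1],\qquad a^*=a^*(y,w).$$
We claim that
$$\big|\,|H(x)|-u^*(x)\,\big|\ \le\ 9\varepsilon .\tag{3.11}$$

**The cell containing $x$.** Expand
$$\prod_{i=1}^m\Psi_{d_i}\Big(\sum_{j\text{ in block }i}\ell_j\Big)=\sum_\nu C_\nu\,\ell^\nu,\qquad C_0=1,$$
as a power series in $\ell_1,\dots,\ell_K$. We have $\ln\Psi_d(s)=\sum_{l\ge2}(-1)^{l-1}s^l/(l\,d^{l-1})$. For $0\le s\le d/2$, the corresponding series of absolute values is at most $s^2/d$. We use this with $s=16k_iR^2\le d_i/2$. By (3.1),
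$$\sum_\nu|C_\nu|(16R^2)^{|\nu|}\le\exp\Big(\sum_i\frac{256k_i^2R^4}{d_i}\Big)\le e^\varepsilon .$$
By (3.8), $|H_\alpha(x)|=\gamma\,\big|\sum_\nu C_\nu U_\nu\big|$, where the $U_\nu$ are taken with $\Omega=\Omega_\alpha$ and $1\le\gamma\le e^{4R^4/d_*}\le e^\varepsilon$. By Proposition 3.2(1), the terms with $\nu\ne0$ contribute at most $e^{5\varepsilon}(e^\varepsilon-1)$. Together with Proposition 3.2(2), this yields
$$\big|\,|H_\alpha(x)|-u^*(x)\,\big|\le e^{7\varepsilon}-1\le8\varepsilon .$$

**The other cells.** If $\alpha'\ne\alpha$ and $a\in\Omega_{\alpha'}$, then $D(x,\mathsf p_{\alpha'}(a))\ge g$. The sets $\mathsf p_{\alpha'}(\Omega_{\alpha'})$ are disjoint, and $|b|^2\le KL^2$. Using (3.7), then (G2) with (3.9), and then (G3), we obtain
$$\sum_{\alpha'\ne\alpha}|H_{\alpha'}(x)|\le\frac{2e^{KL^2/2}}{\pi^K}\int_{|u|\ge g}e^{-|u|^2/4}dA(u)\le2\cdot8^K\,e^{KL^2/2-g^2/8}.$$
The right-hand side equals $2\cdot8^Ke^{-3KL^2/2}$, which is at most $\varepsilon$ because $L\ge\varepsilon^{-2}$. This proves (3.11). In particular, $\|H\|_\infty\le1+9\varepsilon$.

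**The $L^2$-norm.** Fix $\alpha$ and $\varphi$. If $a^*(y,w)\in\Omega_\alpha$, then $\mathsf p_\alpha(y)\in X_\alpha$, since $|y-a^*|\le g$. The map $y\mapsto a^*$ is a measure-preserving bijection. So (G2), (3.9), Proposition 3.2(3) and (3.10) give
$$\|u^*\|_{L^2}^2\ \ge\ (1-\varepsilon)\,\omega\sum_\alpha\int_{\Omega_\alpha}|\psi|^2\,dA\ \ge\ \frac{(1-\varepsilon)(1-8\varepsilon)^2}{\kappa_q}\ \ge\ \frac{1-17\varepsilon}{\kappa_q}.$$
We have $\sqrt{1-17\varepsilon}\ge1-9\varepsilon$ and $\sqrt{\kappa_q}<1.3$. Hence (3.11) gives $\|H\|_{L^2}\ge(1-21\varepsilon)/\sqrt{\kappa_q}$. Finally, $(1+9\varepsilon)/(1-21\varepsilon)\le1+40\varepsilon$ for $\varepsilon\le\frac1{100}$. ∎

### 3.4 Upper bounds for partially symmetric tensors

*Proof of the upper bound in Theorem 1.1.* Apply Theorem 3.1 with $q=1$ and $\varepsilon=\frac1{500}$. One of the real harmonic forms $\operatorname{Re}H$ and $\operatorname{Im}H$, call it $F$, has $\|F\|_{L^2}^2\ge\frac12\|H\|_{L^2}^2$. Hence
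$$\|F\|_\infty\le1.08\sqrt{2\cdot1.67}\ \|F\|_{L^2}\le2\|F\|_{L^2}.\tag{3.12}$$
By Lemma 2.1, $\|F\|=\sqrt{c_{\mathbf d,\mathbf n}}\,\|F\|_{L^2}$. ∎

*Proof of the upper bounds in Theorem 1.2.* Apply Theorem 3.1 with $\varepsilon/100$ in place of $\varepsilon$, and regard $H$ as a real form with components $F_1,\dots,F_{2q}$. It defines a tensor in $V_{\mathbf d,\mathbf n}\otimes\mathbb R^{2q}$ with spectral norm $\|H\|_\infty$ and Frobenius norm $\sqrt{c_{\mathbf d,\mathbf n}}\,\|H\|_{L^2}$. The first claim follows from
$$(1+0.4\varepsilon)\sqrt{\kappa_q}\le1+3e^{-\pi q/2}+\varepsilon .$$

If $4^q$ divides $n$, there are pairwise anticommuting symmetric orthogonal $n\times n$ matrices $P_1,\dots,P_{2q}$. For example, take
$$P_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I .$$
The square of the matrix $\sum_lF_l(x)P_l$ is $|H(x)|^2I$. So the tensor $\sum_lF_l\otimes P_l$ has spectral norm $\|H\|_\infty$ and Frobenius norm $\sqrt{n\,c_{\mathbf d,\mathbf n}}\,\|H\|_{L^2}$. ∎

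## 4 Lower bounds

The first proposition contains the lower bounds of Theorems 1.1 and 1.2 and of Corollary 1.4. It rests on Kellogg's inequality [8]: a real form $f$ of degree $d$ satisfies $|\nabla f|\le d\|f\|_\infty$ on the unit sphere. Tkachev [13, Thm. A] uses this inequality in the same way for harmonic cubics.

**Proposition 4.1.** *For all formats and all $p,n\ge1$,*
$$c_{\mathbf d,\mathbf n}\,\mathcal A(V_{\mathbf d,\mathbf n})^2\ \ge\ 2+\max_i\frac{n_i-2}{d_i},$$
$$c_{\mathbf d,\mathbf n}\,\mathcal A(V_{\mathbf d,\mathbf n}\otimes\mathbb R^p)^2\ge1,\qquad n\,c_{\mathbf d,\mathbf n}\,\mathcal A\big(V_{\mathbf d,\mathbf n}\otimes\operatorname{Sym}^2(\mathbb R^n)\big)^2\ge1 .$$

The second proposition shows that Theorem 3.1 fails on $\mathbb S^2$, because there the error cannot be exponentially small in the number of components. It is a quantitative form of the rigidity of eigenmaps of $\mathbb S^2$, see [6].

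**Proposition 4.2.** *Every $\mathbb R^p$-valued harmonic form $H$ of degree $d\ge1$ on $\mathbb R^3$ satisfies*
$$\|H\|_\infty^2\ \ge\ \Big(1+\frac1{4p}-\frac1{8d+4}\Big)\|H\|_{L^2}^2 .$$

*Proof of Proposition 4.1.* Fix $i$, and let $\partial_l$ be the partial derivatives in $x^i$. The forms $\partial_lF/d_i$ are the slices of the tensor $F$, so $\|F\|^2=d_i^{-2}\sum_l\|\partial_lF\|^2$. Lemma 2.1 and Kellogg's inequality give
$$\|F\|^2\ \le\ \frac{c_{d_i-1,n_i}}{c_{d_i,n_i}}\,c_{\mathbf d,\mathbf n}\,\frac{\|\nabla_{x^i}F\|_{L^2}^2}{d_i^2}\ \le\ \frac{c_{d_i-1,n_i}}{c_{d_i,n_i}}\,c_{\mathbf d,\mathbf n}\,\|F\|_\infty^2 .$$
The first bound follows since $c_{d,n}/c_{d-1,n}=2+(n-2)/d$.

For the other two, view the tensor as a vector-valued or matrix-valued form and apply Lemma 2.1 to each entry. In the matrix case, also use that the Frobenius norm of an $n\times n$ matrix is at most $\sqrt n$ times its operator norm. ∎

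*Proof of Proposition 4.2.* Let $\mathcal H_l$ be the space of real spherical harmonics of degree $l$ on $\mathbb S^2$, with the $L^2$ inner product. Consider the multiplication map
$$\mu:\operatorname{Sym}^2\mathcal H_d\to\bigoplus_{s=0}^d\mathcal H_{2s}.$$
Both spaces have dimension $(d+1)(2d+1)$. The operator $\mu\mu^*$ has kernel $(2d+1)^2P_d(x\cdot y)^2$, where $P_d$ is the Legendre polynomial. By the Funk–Hecke formula and Adams' formula [1], its eigenvalue on $\mathcal H_{2s}$ is
$$\frac{(2d+1)^2}2\int_{-1}^1P_d^2P_{2s}=\frac{(2d+1)^2}{2d+2s+1}\cdot\frac{A_s^2A_{d-s}}{A_{d+s}},\qquad A_l:=4^{-l}\binom{2l}l .$$
The sequence $A_l$ decreases and $A_d^2\ge1/(4d)$. So every eigenvalue is at least $\frac14$, and $\|\mu(T)\|_{L^2}^2\ge\frac14\|T\|^2$ for all $T$.

Normalize $\|H\|_{L^2}=1$ and let $T=\sum_lH_l\otimes H_l$, where $H_1,\dots,H_p$ are the components of $H$. Then $T$ is positive semidefinite with trace $1$ and rank at most $p$, so $\|T\|^2\ge1/p$. Also $\mu\big(T-\frac{I}{2d+1}\big)=|H|^2-1$. Therefore
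$$\|H\|_\infty^2\ge\int|H|^4\,d\sigma=1+\int(|H|^2-1)^2d\sigma\ge1+\frac14\Big(\frac1p-\frac1{2d+1}\Big).\qquad∎$$

## 5 Estimates for odd dimensions

We use the following case of [7, Thm. 1.1]. There is an absolute constant $c_0>0$ such that, for every $l\ge0$, some real harmonic form $f_l$ of degree $l$ on $\mathbb R^5$ has $\|f_l\|_\infty=1$ and $\|f_l\|_{L^2}\ge c_0$.

*Proof of Theorem 1.3.* For even $n$ the claim is (3.12) with $m=1$, and for $n=5$ it is the result just quoted. Let $n\ge7$ be odd and write $x=(x',x'')\in\mathbb R^5\times\mathbb R^{n-5}$.

For $l\le d/2$ we have $d-l\ge(500n)^{16}$. So (3.12) provides a real harmonic form $h_{d-l}$ of degree $d-l$ on $\mathbb R^{n-5}$ with $\|h_{d-l}\|_\infty=1$ and $\|h_{d-l}\|_{L^2}\ge\frac12$. Let $j_0:=\lfloor\sqrt{d/2}\rfloor$ and put
$$h(x):=\sum_{l\in\{1,4,9,\dots,j_0^2\}}\Big(\frac ld\Big)^{-\frac l2}\Big(1-\frac ld\Big)^{-\frac{d-l}2}f_l(x')\,h_{d-l}(x'').$$
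This is a harmonic form of degree $d$. On the unit sphere, let $u=|x'|^2$. The $l$-th term then equals
$$\eta_l(u)\,f_l\Big(\frac{x'}{|x'|}\Big)\,h_{d-l}\Big(\frac{x''}{|x''|}\Big),\qquad\eta_l(u):=\exp\Big(-\frac d2\,\mathrm{KL}\Big(\frac ld,u\Big)\Big),$$
where $\mathrm{KL}(s,u)=s\ln\frac su+(1-s)\ln\frac{1-s}{1-u}$. We use the standard comparisons with the Hellinger and $\chi^2$ distances,
$$(\sqrt s-\sqrt u)^2\ \le\ \mathrm{KL}(s,u)\ \le\ \frac{(s-u)^2}{u(1-u)}.$$

Put $t=\sqrt{du}$. The left inequality gives $\eta_{j^2}(u)\le e^{-(j-t)^2/2}$. Hence $\|h\|_\infty\le1+\sqrt{2\pi}$.

Now let $\frac12\le t\le j_0$, and take $j\in\{1,\dots,j_0\}$ with $|j-t|\le\frac12$. Then $u\le\frac12$ and $j\le2t$. The right inequality gives $\eta_{j^2}(u)^2\ge e^{-9/2}$.

For a uniform point of the sphere, $u$ has the beta distribution with parameters $\frac52$ and $\frac{n-5}2\ge1$. Therefore
$$\mathbb P(t\le j_0)\ge\mathbb P\big(u\le\tfrac13\big)\ge3^{-5/2}>\tfrac1{16},\qquad\mathbb P\big(t<\tfrac12\big)\le\mathbb P\Big(|x_1|<\frac1{2\sqrt d}\Big)\le\sqrt{\frac nd}<\tfrac1{32}.$$
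The variables $u$, $x'/|x'|$ and $x''/|x''|$ are independent, and the $f_l$ are mutually orthogonal. Thus
$$\|h\|_{L^2}^2\ \ge\ \frac{c_0^2}4\,\mathbb E\sum_l\eta_l(u)^2\ \ge\ \frac{c_0^2\,e^{-9/2}}{128}.\qquad∎$$

*Proof of Corollary 1.4.* The lower bound is Proposition 4.1. For the upper bound, note that both norms are multiplicative on products of forms in disjoint groups of variables. We use Theorem 1.1 once, for all the even factors together. For each odd factor with $n_i\ge5$, we use Theorem 1.3 and Lemma 2.1.

For $n_i=3$ we take the Chebyshev form $f=\sum_k\binom d{2k}(-1)^kx_1^{d-2k}(x_2^2+x_3^2)^k$. By [2, (1.4)] and the identity $\sum_l\binom{2l}l\binom{2k-2l}{k-l}=4^k$, it has $\|f\|_\infty=1$ and
$$\|f\|^2=\sum_k\binom d{2k}\frac{4^k}{\binom{2k}k}\ \ge\ \sum_k\binom d{2k}\sqrt k\ \ge\ c\,2^d\sqrt d$$
for an absolute constant $c>0$. Since $c_{d,3}=O(2^d\sqrt d)$, this factor also costs only an absolute constant. ∎

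## References

1. J. C. Adams, *On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients*, Proc. Roy. Soc. London 27 (1878), 63–71.
2. A. Agrachev, K. Kozhasov, A. Uschmajew, *Chebyshev polynomials and best rank-one approximation ratio*, SIAM J. Matrix Anal. Appl. 41 (2020), 308–331.
3. S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math. 7 (1938), 36–44.
4. G. Calinescu, H. Karloff, Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput. 34 (2005), 358–372.
5. F. Dai, J. Ran, *Uniformly bounded real orthonormal bases of spherical harmonics and spherical polynomials*, arXiv:2612.12442.
6. M. do Carmo, N. Wallach, *Minimal immersions of spheres into spheres*, Ann. of Math. 93 (1971), 43–62.
7. M. He, P. Wang, F. Zhang, Z. Zhu, *Uniformly bounded real spherical harmonic bases in dimensions three and higher*, arXiv:2611.41316.
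8. O. D. Kellogg, *On bounded polynomials in several variables*, Math. Z. 27 (1928), 55–64.
9. K. Kozhasov, J. Tonelli-Cueto, *Probabilistic bounds on best rank-one approximation ratio*, arXiv:2201.02191.
10. Z. Li, Y. Nakatsukasa, T. Soma, A. Uschmajew, *On orthogonal tensors and best rank-one approximation ratio*, SIAM J. Matrix Anal. Appl. 39 (2018), 400–425.
11. W. Rudin, *Some theorems on Fourier coefficients*, Proc. Amer. Math. Soc. 10 (1959), 855–859.
12. J. Ryll, P. Wojtaszczyk, *On homogeneous polynomials on a complex ball*, Trans. Amer. Math. Soc. 276 (1983), 107–116.
13. V. G. Tkachev, *Hsiang cubics as spherical Chebyshev polynomials: equioscillation and idempotent quadrature*, arXiv:2610.13532.
14. R. Wood, *Polynomial maps from spheres to spheres*, Invent. Math. 5 (1968), 163–168.

## A Appendix

### A.1 Proof of Lemma 2.2

For each residue $c$ modulo $q$, put
$$\Theta_c(a):=e^{a^2/2}\sum_{l\equiv c\ (\mathrm{mod}\ q)}e^{-l^2\tau^2+2\mathrm il\tau a}.$$
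With $a=s+\mathrm it$ we have
$$|\Theta_c(a)|\,e^{-|a|^2/2}=\Big|\sum_{l\equiv c}e^{-(t+l\tau)^2}e^{2\mathrm il\tau s}\Big|.\tag{A.1}$$
We square this, sum over $c$, and apply Poisson summation in $l$. Since $q\tau^2=\pi$, the result is
$$\varrho(a)=\sum_{j\in\mathbb Z}e^{2\pi\mathrm ijs/\tau}e^{-\pi qj^2/2}\sum_{l\in\mathbb Z}e^{-2(t+l\tau+jq\tau/2)^2}=\sqrt{\frac q2}\sum_{j,k\in\mathbb Z}(-1)^{jkq}e^{-\pi q(j^2+k^2)/2}e^{2\pi\mathrm i(js+kt)/\tau}.$$
Thus $\varrho$ has the stated periods and mean value $\sqrt{q/2}$. The ratio $\kappa_q$ of its maximum to its mean satisfies
$$1\le\sqrt{\kappa_q}\le\sum_{j\in\mathbb Z}e^{-\pi qj^2/2}\le1+3e^{-\pi q/2}.$$
For $q\ge2$ this gives $\kappa_q<1.67$. For $q=1$, Poisson summation bounds (A.1) by $\sum_ke^{-\pi k^2}<1.0865$, so $\kappa_1<\sqrt2\cdot1.0865^2<1.67$. Dividing $\Theta$ by $\sqrt{\max\varrho}$ completes the proof. ∎
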